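\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}

\title{Lower Semicontinuous Fixed Point and Quasi-Equilibrium Theorems\\ Characterize Local Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} {\small In this paper, we determine how far local convexity can be removed from the existence theory of generalized vector quasi-equilibrium problems with lower semicontinuous constraints. Firstly, we prove that a metrizable compact convex subset of a Hausdorff topological vector space has the fixed point property for lower semicontinuous correspondences with nonempty closed convex values if and only if it is of the Zima type, that is, if and only if it embeds affinely in Hilbert space. The same condition is necessary and sufficient for the solvability of the quasi-equilibrium problems. Secondly, we give characterizations which involve only continuous data, and one which needs no metrizability. We also exhibit a compact convex subset of $L_r$, $0\le r<1$, on which Kakutani's theorem is true while all these existence theorems are false.}

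\section{Introduction}

Vector quasi-equilibrium problems include quasi-variational inequalities and the abstract economies of Debreu \cite{De} and of Shafer and Sonnenschein \cite{SS}. Much of their existence theory has two aims. The first is to ask only lower semicontinuity of the constraints; see \cite{CG,Cu,Wu}. It rests on the following theorem, which combines the theorems of Michael and Schauder and is contained in a result of Wu \cite{Wu}: \emph{on a metrizable compact convex subset of a locally convex space, every lower semicontinuous self-correspondence with nonempty closed convex values has a fixed point.}

The second aim is to dispense with local convexity. The KKM principle and the Fan--Browder theorem \cite{Br} do not need it, and Cauty's work on Schauder's problem, beginning with \cite{Ca}, suggests that it is merely a convenience. (Nothing below depends on that work.) Patriche \cite{Pat} pursued both aims at once. She replaced local convexity of the space by Had\v zi\'c's condition of the Zima type \cite{Ha}, and applied an almost fixed point theorem of Park \cite{Park}. This raises the question whether the Zima condition can in turn be weakened or omitted.

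We show that, for the theorem above, it cannot be weakened at all. Firstly, we prove that \emph{every} metrizable compact convex set which is not of the Zima type carries a lower semicontinuous correspondence without fixed points. Its values are polytopes, and it is continuous except at one point. Thus the lower semicontinuous fixed point theorem characterizes local convexity of the set, and so does the corresponding quasi-equilibrium theorem (Theorem~\ref{main}). Secondly, we show that the obstruction persists for continuous data. We also characterize the Zima type by a fixed point property among all compact convex sets, metrizable or not.

The closest earlier work is that of Dobrowolski and van Mill \cite{DvM}; see also \cite[Section~3]{RS}. They gave examples in which Michael's selection theorem fails without local convexity. A correspondence without continuous selections may still have fixed points, and, to our knowledge, no metrizable compact convex set was known on which the fixed point theorem fails. Our proof glues separating functionals by a partition of unity, a device of Browder \cite{Br} and Fan \cite{Fan}. The difference is that our functionals need not be continuous, since locally they are evaluated only on a finite-dimensional subspace. The polytopes which they cut are modeled on the needle points of Roberts \cite{Ro,KPR}. The sufficiency of the Zima condition is obtained by known methods; the contribution of this paper is its necessity.

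The plan of the paper is the following. Section 2 collects definitions and auxiliary facts. Section 3 contains the construction and the characterization. Problems with continuous data are treated in Section 4, and Section 5 closes with two open questions.

\section{Preliminaries and notation}

All topological vector spaces are real and Hausdorff, and compact convex sets are nonempty. A \emph{polytope} is the convex hull of a nonempty finite set, and $[a,p]=\co\{a,p\}$.

A correspondence $T:X\tto Y$ between topological spaces is \emph{upper semicontinuous} if $\{x:T(x)\subset V\}$ is open for every open $V\subset Y$. It is \emph{lower semicontinuous} if $\{x:T(x)\cap V\ne\emptyset\}$ is open for every open $V\subset Y$, and \emph{continuous} if it has both properties. When $X$ is Hausdorff, lower semicontinuity is preserved if the value at one point is replaced by a subset. We denote by $\overline T$ the correspondence whose graph is the closure of the graph $\Gr(T)$.

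Lemma~\ref{cont} is our test for continuity.

\begin{lemma}\label{cont}
Let $W,X$ be topological spaces, let $\Theta$ be compact, and let $\pi:W\times\Theta\to X$ and $\psi:W\times\Theta\to\mathbb R$ be continuous. Put
\[
\Phi(x)=\{\pi(x,\theta):\psi(x,\theta)\le0\},\qquad
\Phi^\circ(x)=\{\pi(x,\theta):\psi(x,\theta)<0\}.
\]
If $\Phi^\circ(x)$ is dense in $\Phi(x)$ for each $x$, then $\Phi$ is continuous and has compact values.
\end{lemma}

\begin{proof}
The values are continuous images of compact sets. Let $V\subset X$ be open. The set $\{x:\Phi(x)\not\subset V\}$ is the projection of the closed set $\{\psi\le0,\ \pi\notin V\}$ along the compact factor, so it is closed. By density, $\{x:\Phi(x)\cap V\ne\emptyset\}$ is the projection of the open set $\{\psi<0,\ \pi\in V\}$, so it is open.
\end{proof}

An \emph{$F$-seminorm} is a subadditive function $\|\cdot\|\ge0$ such that $\|\lambda x\|\le\|x\|$ for $|\lambda|\le1$ and $\|\lambda x\|\to0$ as $\lambda\to0$. It is an \emph{$F$-norm} if it vanishes only at $0$. Every vector topology is generated by $F$-seminorms. In an $F$-normed space, $d(x,A)$ denotes the distance from $x$ to $A$, and $B(A;\eps)=\{x:d(x,A)<\eps\}$. Balls need not be convex, but a convex combination of $k$ points of $B(0;\eps)$ lies in $B(0;k\eps)$.

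If $X$ is a compact convex subset of an $F$-normed space, then the family $\mathcal C(X)$ of its compact convex subsets is compact in the Hausdorff metric. For correspondences with nonempty compact values in $X$, continuity is the same as continuity in this metric.

\begin{definition}[see \cite{Ha}]
A subset $X$ of a topological vector space is \emph{of the Zima type} if for each neighborhood $U$ of $0$ there is a neighborhood $V$ of $0$ with $\co(V\cap(X-X))\subset U$.
\end{definition}

The next lemma is known; compare Weber \cite{We}. Its substantial part is the embedding theorem of Lawson \cite{La} and Roberts \cite{Ro2}; see also \cite[Theorem~2.2]{BP}.

\begin{lemma}\label{zima}
For a compact convex subset $X$ of a topological vector space, the following are equivalent:
\begin{itemize}
\item[i)] $X$ is of the Zima type;
\item[ii)] each point of $X$ has a base of convex, not necessarily open, neighborhoods in $X$;
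\item[iii)] $X$ is affinely homeomorphic to a compact convex subset of a locally convex space.
\end{itemize}
If $X$ is metrizable, the space in iii) can be taken to be $\ell_2$.
\end{lemma}

\begin{proof}
The inclusion $\co(X\cap(a+V))\subset a+\co(V\cap(X-X))$, valid for $a\in X$, shows that i) implies ii). That ii) implies iii) is the embedding theorem just cited.

Assume iii), and let $U$ be an open neighborhood of $0$. Continuous affine functions separate the points of $X$. By compactness, there are finitely many of them, $g_1,\dots,g_m$, such that $x-x'\in U$ for every pair in
\[
N=\{(x,x')\in X\times X:|g_j(x)-g_j(x')|<1\text{ for all }j\}.
\]
The differences of the pairs in $(X\times X)\setminus N$ form a compact set which misses $0$. Let $V$ be its complement. Since $N$ is convex, $\co(V\cap(X-X))\subset U$, and i) follows.

If $X$ is metrizable, a sequence of continuous affine functions with $|g_j|\le1$ separates its points, and $x\mapsto(2^{-j}g_j(x))_j$ embeds $X$ in $\ell_2$.
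\end{proof}

We use two classical results. \emph{Michael's theorem} \cite{Mi} states that a lower semicontinuous correspondence from a metrizable space to a Banach space, with nonempty closed convex values, has a continuous selection through any given point of its graph. The \emph{Kakutani--Fan--Glicksberg theorem} states that an upper semicontinuous self-correspondence of a compact convex subset of a locally convex space, with nonempty closed convex values, has a fixed point.

\section{Main results}

The problem under study is the one formulated in \cite{Pat}. Let $X$ and $Y$ be compact convex subsets of topological vector spaces, and let $Z$ be a topological vector space. For each $x\in X$, let $C(x)\subset Z$ be a pointed closed convex cone with nonempty interior. The correspondences $K:X\tto X$, $T:X\tto Y$ and $f:X\times Y\times X\tto Z$ have nonempty values.

\medskip
\noindent(GVQEP 1): Find $x^*\in\overline K(x^*)$ and $y^*\in\overline T(x^*)$ such that no $u\in K(x^*)$ satisfies $f(x^*,y^*,u)\subset-\inte C(x^*)$.
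\medskip

We write
\[
P(x,y)=\{u\in X:f(x,y,u)\subset-\inte C(x)\},\qquad G(x,y)=K(x)\cap P(x,y),
\]
and we let $D=\{(x,y):x\in K(x),\ y\in T(x)\}$ be the set of feasible states.

We first record an existence theorem. Its proof is the usual selection argument; compare \cite{CG,Cu,Wu}.

\begin{theorem}\label{exist}
Let $X$ be metrizable and of the Zima type. Assume that:
\begin{itemize}
\item[i)] $K$ is lower semicontinuous with nonempty closed convex values;
\item[ii)] $Y$ is metrizable and of the Zima type, and $T$ is upper semicontinuous or lower semicontinuous, with nonempty closed convex values;
\item[iii)] the graph of $P$ is open in $X\times Y\times X$;
\item[iv)] $x\notin\co G(x,y)$ for each $(x,y)\in D$.
\end{itemize}
Then GVQEP 1 has a solution in $\cl D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{zima}, we may suppose that $X,Y\subset\ell_2$. Any point of $\cl D$ at which $G$ is empty is a solution. Suppose that there is no such point.

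For $(x,y)\in\cl D$, Michael's theorem gives a continuous selection $s$ of $K$ with $s(x)\in G(x,y)$. By iii), $s(x')\in G(x',y')$ for all $(x',y')$ near $(x,y)$. Hence there are open sets $O_1,\dots,O_m$ covering $\cl D$ and continuous selections $s_1,\dots,s_m$ of $K$ such that $s_j(x)\in G(x,y)$ on $O_j$. Let $O_0=(X\times Y)\setminus\cl D$, and let $s_0$ be any continuous selection of $K$. Take a partition of unity $(\varphi_j)$ subordinate to $O_0,\dots,O_m$, and put
\[
s(x,y)=\sum_{j=0}^m\varphi_j(x,y)s_j(x)\in K(x).
\]
Let $T_0=T$ if $T$ is upper semicontinuous, and let $T_0$ be a continuous selection of $T$ otherwise. The correspondence $(x,y)\mapsto\{s(x,y)\}\times T_0(x)$ has a fixed point $(x,y)$. This point lies in $D$, so $\varphi_0(x,y)=0$ and $x\in\co G(x,y)$. This contradicts iv).
\end{proof}

We turn to the sets which are not of the Zima type, and describe them by the following notion.

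\begin{definition}
Let $X$ be a compact convex subset of an $F$-normed space. A pair $(a,p)$ of distinct points of $X$ is \emph{singular} if $p\in\cl\co(X\cap B(a;\eps))$ for each $\eps>0$.
\end{definition}

\begin{lemma}\label{reduce}
Let $X$ be a compact convex subset of a topological vector space $E$, and suppose that $X$ is not of the Zima type. Then there is a continuous linear map $q$ from $E$ to an $F$-normed space such that $q(X)$ has a singular pair. If $X$ is metrizable, $q$ can be chosen to be injective on $X$.
\end{lemma}

\begin{proof}
By Lemma~\ref{zima}, some $a_0\in X$ has no base of convex neighborhoods in $X$. As $V$ runs over the neighborhoods of $a_0$, the sets $\cl\co(X\cap V)$ form a downward directed family of compact convex neighborhoods of $a_0$ in $X$. If their intersection were $\{a_0\}$, they would form a base. So they have a common point $p_0\ne a_0$.

Choose a continuous $F$-seminorm $\nu$ with $\nu(p_0-a_0)>0$. Let $q$ be the quotient map onto $E/\nu^{-1}(0)$, equipped with the $F$-norm induced by $\nu$. Then $(q(a_0),q(p_0))$ is singular.

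If $X$ is metrizable, the complement of the diagonal in $X\times X$ is Lindel\"of. Hence a sequence $(\nu_k)$ of continuous $F$-seminorms separates the points of $X$, and we take $\nu=\sum_k2^{-k}\min\{1,\nu_k\}$.
\end{proof}

Given a singular pair $(a,p)$, let $\mathcal P_\eps$ be the family of polytopes with all vertices in $X\cap B(a;\eps)$. Taking closures in $\mathcal C(X)$, we put
\[
\mathcal N=\{Q\in\mathcal C(X):p\in Q\text{ and }Q\in\cl\mathcal P_\eps\text{ for each }\eps>0\}.
\]
Every member of $\mathcal N$ contains $a$, and therefore contains $[a,p]$.

The next theorem is the source of all the necessity statements of this paper.

\begin{theorem}\label{construct}
Let $X$ be a compact convex subset of an $F$-normed space, with a singular pair $(a,p)$. Then there are continuous correspondences $K,S:X\tto X$ with nonempty compact values such that:
\begin{itemize}
\item[i)] for each $x\ne p$, $K(x)$ is a polytope and $x\notin K(x)$;
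\item[ii)] $K(p)$ is a member of $\mathcal N$ which is minimal under inclusion; in particular, it is convex and contains $[a,p]$;
\item[iii)] $S(x)\subset K(x)$ for each $x\in X$, and $S(p)=\{a\}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $x$ near $p$, we take a polytope with vertices near $a$ which contains a point $b$ closer to $p$ than $x$ is. We then cut it by a half-space which keeps $b$ and removes $x$. A minimality argument forces the resulting sets to converge as $x\to p$. There are five steps.

\medskip
\emph{Step 1. The value at $p$.} The family $\mathcal N$ is closed in $\mathcal C(X)$. It is nonempty: since the pair is singular, there are polytopes $R_n\in\mathcal P_{1/n}$ with $d(p,R_n)\to0$, and every cluster point of $(R_n)$ belongs to $\mathcal N$.

Let $(x_k)$ be a dense sequence in $X$, and let $Q$ maximize the continuous function $R\mapsto\sum_k2^{-k}d(x_k,R)$ on $\mathcal N$. This function increases strictly when a set is replaced by a nonempty proper closed subset. Hence $Q$ is minimal in $\mathcal N$.

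For $n\ge0$, put $\eps_n=1/(2n+4)$. Since $Q\in\mathcal N$, there are finite sets $F_n\subset X$ and points $b_n\in\co F_n$ with
\begin{equation}\label{choice}
F_n\subset B(a;\eps_n),\qquad \co F_n\subset B(Q;\eps_n),\qquad \|b_n-p\|<\eps_n.
\end{equation}

\medskip
\emph{Step 2. A moving finite set.} For $x\in X_0=X\setminus\{p\}$, let $\rho(x)=1/\|x-p\|$, and let $n(x)$ be the integer part of $\rho(x)$. Define
\[
w_k(x)=\max\{0,\,1-\operatorname{dist}(\rho(x),[k,k+1])\},\qquad
F(x)=\bigcup_{k\ge0}\{a+w_k(x)(y-a):y\in F_k\}.
\]
We have $w_{n(x)}(x)=1$, and $w_k(x)=0$ whenever $|k-n(x)|\ge2$. Thus $F(x)$ is a finite subset of $X$ which contains $a$ and $F_{n(x)}$. If $n=n(x)\ge1$, each point of $\co F(x)$ is a convex combination of $a$ and of three points taken from $\co F_{n-1}$, $\co F_n$ and $\co F_{n+1}$. Since $Q$ is convex and contains $a$, \eqref{choice} gives
\begin{equation}\label{near}
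F(x)\subset B(a;\eps_{n-1}),\qquad \co F(x)\subset B(Q;3\eps_{n-1}).
\end{equation}

\medskip
\emph{Step 3. The separating functions.} Fix $z\in X_0$ and put $m=n(z)$. Let $J_z=[b_{m-1},b_m]$ if $m\ge1$, and $J_z=\{b_0\}$ if $m=0$. By \eqref{choice}, each point of $J_z$ is at distance less than $1/(m+1)$ from $p$, whereas $\|z-p\|>1/(m+1)$. Hence $z\notin J_z$.

Separate $z$ from $J_z$ in their finite-dimensional span, and extend by means of a Hamel basis. We obtain an affine function $g_z$ on the whole space, possibly discontinuous, such that
\[
g_z(z)>0\qquad\text{and}\qquad g_z<0\text{ on }J_z.
\]
Let $L_z$ be the linear span of $\{a\}\cup F_0\cup\dots\cup F_{m+1}$. Being finite-dimensional, $L_z$ is closed and every affine function is continuous on it. Therefore
\[
W_z=\{x\in X_0:m-1<\rho(x)<m+1\}\setminus\{y\in L_z:g_z(y)\le0\}
\]
is an open neighborhood of $z$ in $X_0$. For $x\in W_z$ we have $n(x)\in\{m-1,m\}$, so $b_{n(x)}\in J_z$ and $\co F(x)\subset L_z$. It follows that $g_z(b_{n(x)})<0$, and that $g_z(x)>0$ if $x\in\co F(x)$.

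The metric space $X_0$ has a locally finite partition of unity $(\varphi_j)$ such that each $\varphi_j$ is supported in some $W_{z_j}$. For $x\in X_0$, define the affine function $h_x=\sum_j\varphi_j(x)g_{z_j}$. The two inequalities just obtained hold for every $j$ with $\varphi_j(x)>0$. Hence
\begin{equation}\label{sep}
h_x(b_{n(x)})<0,\qquad\text{and}\qquad h_x(x)>0\ \text{ if }x\in\co F(x).
\end{equation}

We also note two facts about each $W_z$. The function $(x,y)\mapsto h_x(y)$ is continuous on $W_z\times L_z$. Moreover, $F(x)=\{v_1(x),\dots,v_N(x)\}$ on $W_z$, for finitely many continuous maps $v_i:W_z\to L_z$, whose values need not be distinct.

\medskip
\emph{Step 4. The correspondences on $X_0$.} Put
\[
K(x)=\{y\in\co F(x):h_x(y)\le0\}.
\]
By \eqref{sep}, this is a polytope which contains $b_{n(x)}$ and does not contain $x$. Each of its points is a limit of points of $\co F(x)$ at which $h_x<0$, as one sees by moving toward $b_{n(x)}$. Apply Lemma~\ref{cont} on $W_z$, with $\Theta$ the standard simplex in $\mathbb R^N$, $\pi(x,\theta)=\sum_i\theta_iv_i(x)$ and $\psi(x,\theta)=h_x(\pi(x,\theta))$. It shows that $K$ is continuous on $X_0$.

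Next, let $\mu(x)=-\min\{h_x(v):v\in F(x)\}$. This function is continuous, and it is positive by \eqref{sep}. Let $S(x)$ be the set of points $(1-t)v+tv'$, with $v,v'\in F(x)$ and $t\in[0,1]$, for which
\begin{equation}\label{bump}
(1-t)h_x(v)+t\,h_x(v')+\mu(x)\,t(1-t)\le0.
\end{equation}
Then $S(x)\subset K(x)$, and $S(x)$ contains a point $v^*\in F(x)$ with $h_x(v^*)=-\mu(x)$.

We apply Lemma~\ref{cont} on $W_z$ again, now with $\Theta=\{1,\dots,N\}^2\times[0,1]$ and with $\psi$ the left side of \eqref{bump}. To check density, suppose that equality holds in \eqref{bump}.

Case I: $0<t<1$. The left side is strictly concave in $t$, so it is negative for some parameters arbitrarily close to $t$.

Case II: $t\in\{0,1\}$. The point in question is some $v\in F(x)$ with $h_x(v)=0$. For the triple $(v,v^*,s)$ the left side equals $-\mu(x)s^2$, which is negative for $s>0$, and $(1-s)v+sv^*\to v$ as $s\to0$.

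Thus $S$ is continuous on $X_0$, with compact values.

\medskip
\emph{Step 5. Continuity at $p$.} Put $K(p)=Q$ and $S(p)=\{a\}$. Note that $n(x)\to\infty$ as $x\to p$ in $X_0$.

Let $n=n(x)\ge1$. By \eqref{near}, every segment with endpoints in $F(x)$ lies in $B(a;2\eps_{n-1})$. In particular $S(x)\subset B(a;2\eps_{n-1})$, so $S$ is continuous at $p$.

A vertex of the intersection of a polytope with a closed half-space is a vertex of that polytope or lies on one of its edges. Hence the vertices of $K(x)$ also lie on such segments, and
\[
K(x)\in\mathcal P_{2\eps_{n-1}},\qquad b_n\in K(x),\qquad K(x)\subset B(Q;3\eps_{n-1}).
\]
Suppose that $x_i\to p$ in $X_0$ and $K(x_i)\to Q'$ in $\mathcal C(X)$. The first two relations give $Q'\in\mathcal N$, and the third gives $Q'\subset Q$. By minimality, $Q'=Q$. Since $\mathcal C(X)$ is compact, it follows that $K(x)\to Q$ as $x\to p$.
\end{proof}

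We can now establish the characterization.

\begin{theorem}\label{main}
Let $X$ be a metrizable compact convex subset of a topological vector space. The following are equivalent:
\begin{itemize}
\item[i)] $X$ is of the Zima type;
\item[ii)] every lower semicontinuous $H:X\tto X$ with nonempty closed convex values has a fixed point;
\item[iii)] every lower semicontinuous $H:X\tto X$ whose values are polytopes, and which is continuous outside one point, has a fixed point;
\item[iv)] GVQEP 1 has a solution for all data satisfying assumptions i)--iv) of Theorem~\ref{exist}.
\end{itemize}
\end{theorem}

\begin{proof}
Assume i). Then iv) holds by Theorem~\ref{exist}. For ii), embed $X$ in $\ell_2$ and take a fixed point of a continuous selection of $H$. Clearly ii) implies iii).

Now assume that i) fails. We show that iii) and iv) fail. Both properties are invariant under affine homeomorphisms. By Lemma~\ref{reduce}, we may therefore suppose that $X$ lies in an $F$-normed space and has a singular pair $(a,p)$. Take $K$ from Theorem~\ref{construct}, and define
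\[
H(x)=\begin{cases}K(x),&x\ne p,\\ \{a\},&x=p,\end{cases}
\qquad\qquad
K_1(x)=\begin{cases}K(x),&x\ne p,\\ [a,p],&x=p.\end{cases}
\]
Both arise from $K$ by shrinking one value. So they are lower semicontinuous, and they are continuous outside $p$. Their values are polytopes. Since $H$ has no fixed point, iii) fails.

Consider GVQEP 1 with the constraint $K_1$ and with
\[
Y=T(x)=\{0\},\qquad Z=\mathbb R,\qquad C(x)=[0,\infty),\qquad f(x,0,u)=\{-\|x-u\|\}.
\]
Here $P(x,0)=X\setminus\{x\}$, so $P$ has an open graph. Moreover, $G(x,0)=K(x)$ for $x\ne p$, and $G(p,0)=[a,p]\setminus\{p\}$. In both cases $G(x,0)$ is convex and does not contain $x$. Thus assumptions i)--iv) of Theorem~\ref{exist} hold. Since $G$ is nowhere empty, there is no solution, and iv) fails.
\end{proof}

Dobrowolski and Marciszewski \cite{DM}, extending a theorem of Klee \cite{Kl}, proved that every noncompact convex subset of a metrizable topological vector space has a continuous self-map without fixed points. Together with Theorem~\ref{main} and Lemma~\ref{zima}, this classifies all convex sets in such spaces.

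\begin{corollary}
A nonempty convex subset $X$ of a metrizable topological vector space has property ii) of Theorem~\ref{main} if and only if it is affinely homeomorphic to a compact convex subset of $\ell_2$.
\end{corollary}

\begin{remark}
The correspondence $H$ above satisfies $p\in\overline H(p)$, so it has almost fixed points. We therefore do not claim that the Zima condition is necessary in Park's almost fixed point theorem \cite{Park}. Nor do we claim this for the hypotheses of Theorem 3 in \cite{Pat}. There the constraint has open values, and $(x,y,x)$ must avoid the \emph{closure} of the graph of $\co G$, which is stronger than our assumption iv).
\end{remark}

\section{Applications to equilibrium problems with continuous data}

A standard way of finding equilibria, used for instance in \cite{SS}, is to convexify the correspondence of best replies and apply Kakutani's theorem. We first identify the sets on which convexification always produces a fixed point. No metrizability is needed here.

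\begin{theorem}\label{convexify}
A compact convex subset $X$ of a topological vector space is of the Zima type if and only if, for every upper semicontinuous $S:X\tto X$ with nonempty compact values, there is $x\in X$ with $x\in\cl\co S(x)$. If $X$ is metrizable, the same holds with ``continuous'' in place of ``upper semicontinuous''.
\end{theorem}

\begin{proof}
If $X$ is of the Zima type, we may suppose that it lies in a locally convex space. For a closed convex neighborhood $V$ of $0$, the inclusion $S(x')\subset S(x)+V$ implies $\cl\co S(x')\subset\cl\co S(x)+V$. Hence the compact-valued correspondence $\cl\co S$ is upper semicontinuous, and it has a fixed point.

If $X$ is not of the Zima type, take $q$ from Lemma~\ref{reduce}, and apply Theorem~\ref{construct} to $q(X)$. The resulting $S$ satisfies $z\notin\cl\co S(z)$ for all $z\in q(X)$, because $\cl\co S(z)\subset K(z)$ for $z\ne p$ and $S(p)=\{a\}$. Define
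\[
\widetilde S(x)=X\cap q^{-1}\bigl(S(q(x))\bigr).
\]
This correspondence has nonempty values and a closed graph in the compact space $X\times X$. It is therefore upper semicontinuous with compact values. If $x\in\cl\co\widetilde S(x)$, then $q(x)\in\cl\co S(q(x))$, which is impossible. When $X$ is metrizable, we choose $q$ to be injective on $X$. It is then a homeomorphism of $X$ onto $q(X)$, and $\widetilde S$ is continuous.
\end{proof}

In the rest of this section we consider the scalar case of the problem, with a continuous constraint $K:X\tto X$ and a continuous function $f:X\times X\to\mathbb R$.

\medskip
\noindent(QEP): Find $x^*\in K(x^*)$ such that $f(x^*,u)\ge0$ for all $u\in K(x^*)$.
\medskip

The next theorem concerns an existence result of Debreu's type, in which convexity of the set of best replies is required at the feasible states.

\begin{theorem}\label{debreu}
A metrizable compact convex subset $X$ of a topological vector space is of the Zima type if and only if QEP has a solution whenever:
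\begin{itemize}
\item[i)] $K$ is continuous with nonempty closed convex values;
\item[ii)] $f$ is continuous and $f(x,x)=0$ for each $x\in X$;
\item[iii)] the set $M(x)$ of minimizers of $f(x,\cdot)$ on $K(x)$ is convex for each $x$ with $x\in K(x)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Berge's maximum theorem, $M$ is upper semicontinuous with nonempty compact values. If $X$ is of the Zima type, Theorem~\ref{convexify} gives $x^*\in\cl\co M(x^*)\subset K(x^*)$. By iii), $x^*\in M(x^*)$, so $x^*$ is a solution.

Otherwise, we may suppose that $X$ lies in an $F$-normed space and has a singular pair $(a,p)$. Take $K$ from Theorem~\ref{construct}, and put $f(x,u)=\|u-a\|-\|x-a\|$. The only fixed point of $K$ is $p$, and $M(p)=\{a\}$, so i)--iii) hold. Since $a\in K(p)$ and $f(p,a)<0$, there is no solution.
\end{proof}

Finally, we give a concrete set on which these failures occur although Kakutani's theorem holds. For $0<r<1$, we equip $L_r=L_r[0,1]$ with the $F$-norm $\|\xi\|=\mathbb E|\xi|^r$, where $\mathbb E$ denotes the integral. Let $I$ be the segment of constant functions with values in $[0,1]$. The following lemma says that $1$ is a needle point. It is due to Roberts (see \cite{KPR}), and we include a proof.

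\begin{lemma}\label{needle}
For each $\delta>0$, there is a finite set $A\subset B(0;\delta)$ in $L_r$ with $\co A\subset B(I;\delta)$ and $d(1,\co A)<\delta$.
\end{lemma}

\begin{proof}
Let $\Lambda\ge1$. Take independent random variables $\xi_1,\xi_2,\dots$ on $[0,1]$ whose common law has density $1/(\Lambda t^2)$ on $[1,e^\Lambda]$ and its remaining mass at $0$. Then $\mathbb E\xi_i=1$, and for $0<\lambda\le1$,
\[
\mathbb E\bigl[(\lambda\xi_i)^r\mathbf 1_{\{\lambda\xi_i\ge1\}}\bigr]\le\frac{\lambda}{\Lambda(1-r)},\qquad
\mathbb E\bigl[(\lambda\xi_i)^2\mathbf 1_{\{\lambda\xi_i<1\}}\bigr]\le\frac{\lambda}{\Lambda}.
\]
In particular, $\|\xi_i\|\le1/(\Lambda(1-r))$. For a convex combination $\sum_i\lambda_i\xi_i$, put $\eta=\sum_i\lambda_i\xi_i\mathbf 1_{\{\lambda_i\xi_i<1\}}$. Then $\mathbb E\eta\in[0,1]$, and the variance of $\eta$ is at most $1/\Lambda$. Hence
\[
\Bigl\|\sum_i\lambda_i\xi_i-\mathbb E\eta\Bigr\|\le\frac1{\Lambda(1-r)}+\Lambda^{-r/2}.
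\]
Fix $\Lambda$ so that the right side is less than $\delta$. By the law of large numbers, $(\xi_1+\dots+\xi_N)/N\to1$ in $L_1$, and hence in $L_r$. So $A=\{\xi_1,\dots,\xi_N\}$ has the required properties for large $N$.
\end{proof}

Part i) of the next theorem is of a known kind; compare Okon \cite{Ok}. We prove it directly for our set.

\begin{theorem}\label{example}
For each $0\le r<1$, there is a compact convex set $X\subset L_r$ such that:
\begin{itemize}
\item[i)] every upper semicontinuous $\Gamma:X\tto X$ with nonempty closed convex values has a fixed point;
\item[ii)] $X$ is not of the Zima type, so some lower semicontinuous $H:X\tto X$ whose values are polytopes has no fixed point;
\item[iii)] there are a continuous $K:X\tto X$ whose values are polytopes and a continuous $f:X\times X\to\mathbb R$ vanishing on the diagonal, such that $\{u\in K(x):f(x,u)<0\}$ is convex for every $x\in X$, but QEP has no solution.
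\end{itemize}
\end{theorem}

\begin{proof}
The inclusion of $L_{1/2}$ in $L_0$ is an affine homeomorphism on compact convex sets, so we may suppose that $r>0$.

Start with $\delta_1=1$. Given $\delta_n$, let $A_n$ be the set supplied by Lemma~\ref{needle} for $\delta=\delta_n$, and put
\[
R_n=\co(I\cup A_1\cup\dots\cup A_n),\qquad d_n=\dim R_n,\qquad
\delta_{n+1}=\min\Bigl\{\frac{\delta_n}2,\frac1{n(d_n+1)}\Bigr\}.
\]
Let $X=\cl\bigcup_nR_n$. Since $\co A_k\subset B(I;\delta_k)$ and $I\subset R_n$, we have
\begin{equation}\label{tail}
d(x,R_n)\le\sum_{k>n}\delta_k\le2\delta_{n+1}\qquad(x\in X).
\end{equation}
Thus the closed convex set $X$ is totally bounded, and therefore compact.

To prove i), fix $n$ and triangulate $R_n$. For each vertex $v$ of the triangulation, choose $y_v\in\Gamma(v)$. By \eqref{tail}, there is $z_v\in R_n$ with $\|y_v-z_v\|\le2\delta_{n+1}$. By Brouwer's theorem, the piecewise affine extension of $v\mapsto z_v$ has a fixed point $x=\sum_{i=0}^{d_n}\lambda_iv_i$, where the $v_i$ are the vertices of one simplex. Then
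\[
\Bigl\|x-\sum_i\lambda_iy_{v_i}\Bigr\|\le2(d_n+1)\delta_{n+1}\le2/n.
\]
Let the mesh tend to $0$, and pass to a subsequence along which $x$, the $\lambda_i$ and the $y_{v_i}$ converge. Since $\Gamma$ has a closed graph and convex values, we obtain $x_n\in R_n$ with $d(x_n,\Gamma(x_n))\le2/n$. Every cluster point of $(x_n)$ is a fixed point of $\Gamma$.

The sets $A_n$ show that $(a,p)=(0,1)$ is a singular pair. Hence the point $0$ has no base of convex neighborhoods in $X$, and ii) follows from Lemma~\ref{zima} and Theorem~\ref{main}.

Finally, $\co A_n\to I$ in the Hausdorff metric, so $I\in\mathcal N$. Every member of $\mathcal N$ contains $I$, so $I$ is the only minimal member. The continuous correspondence $K$ of Theorem~\ref{construct} therefore has $K(p)=I$, and all its values are polytopes. Put $f(x,u)=-\|x-u\|$. The set $\{u\in K(x):f(x,u)<0\}$ equals $K(x)$ for $x\ne p$, and $I\setminus\{p\}$ for $x=p$. It is always convex and nonempty, which proves iii).
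\end{proof}

\begin{remark}
On a metrizable compact convex set of the Zima type, data with the continuity and convexity properties in iii) always admit a solution. This follows from Theorem~\ref{exist}, since the set of feasible states is then closed.
\end{remark}

\begin{remark}
The values of $H$ in ii) necessarily have unbounded dimension. Indeed, Dobrowolski and van Mill \cite{DvM} proved that a lower semicontinuous correspondence from a metrizable space to a metric linear space, with nonempty compact convex values of bounded dimension, has a continuous selection. By i), such a selection would have a fixed point.
\end{remark}

\section{Concluding remarks}

We have shown that, among metrizable compact convex sets, the Zima type is the exact condition for the lower semicontinuous fixed point theorem and for the associated quasi-equilibrium theorem. It is also the exact condition for an equilibrium theorem with continuous data and, without any metrizability, for the existence of fixed points after convexification. Theorem~\ref{example} separates all these statements from Kakutani's theorem.

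Two questions remain open. The first is whether property ii) of Theorem~\ref{main} implies the Zima type when $X$ is not metrizable; the lifting used in Theorem~\ref{convexify} need not preserve lower semicontinuity. The second is whether data as in Theorem~\ref{example}~iii), with compact convex values in place of polytopes, exist on every metrizable compact convex set which is not of the Zima type. Our construction provides them whenever $p$ is an extreme point of $K(p)$.

\end{document}
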